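# Parity Is the Only Large Gate That Can Be Learned with an Evaluator

Claude

*Autonomous unpublished manuscript*

## 1 Introduction and History

We ask which one-layer Boolean circuits generate distributions whose probabilities can be learned. The model is that of Kearns, Mansour, Ron, Rubinfeld, Schapire and Sellie [16]. Hidden fair coins are fed to a circuit with $n$ outputs, and the learner sees independent output vectors. It must return either a *generator*, which samples from nearly the same distribution, or an *evaluator*, which computes the probabilities of nearly the same distribution. Error is measured by Kullback-Leibler divergence.

The main concern of [16] was how the cost of learning depends on the generating circuit, and two gates were examined. A layer of parity gates was learned exactly in both senses. A layer of OR gates of bounded fan-in was learned exactly with a generator, while its exact probabilities were shown to be $\#P$-hard to compute. This suggested that no evaluator can be learned. However, an evaluator need only be approximately right on typical outputs, and $\#P$-hardness does not address that task.

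Our main result settles the question for all but finitely many sets of gates. It assumes that noisy linear equations over prime fields are hard to solve; over the field of two elements, this is the Noisy Parity Assumption of [16]. We prove that there is a constant $k_0$ with the following property:

> *If some gate in a set depends on at least $k_0$ inputs, then one-layer circuits over that set are efficiently learnable with an evaluator if and only if every gate in the set is a parity or the negation of one.*

In the first case the divergence can be made zero. In every other case it cannot be brought down to $n^{1-\gamma}$ for any $\gamma>0$, even if the learner is handed the circuit. For comparison, the uniform distribution achieves divergence at most $n$. The same classification holds for Bayesian inference of the hidden coins from a typical output.

Our second result shows that some lower bound on the number of inputs is needed. For every one-layer circuit of fan-in two, we sample the hidden coins given a typical output, and construct an evaluator, in polynomial time. There is no restriction on fan-out. In particular, OR gates of fan-in two *are* learnable with an evaluator. This holds although the probability of the all-ones output counts the independent sets of a graph, and so is NP-hard even to approximate [23].

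The classification is an average-case counterpart of the theorem of Creignou and Hermann [7] that affine constraints are the only Boolean constraints whose solutions are easy to count. That theorem, like the hardness of approximate inference in belief networks [8], concerns worst-case evidence, which may be exponentially unlikely. The closest average-case work is by Applebaum, Ishai and Kushilevitz [2, 3]. They build cryptographic primitives of bounded fan-in, and from noisy parity they obtain fan-in three with bounded fan-out. Their circuits use specially chosen gates that mask values by exact parity, an operation that a general gate does not provide. For OR gates of growing fan-in, Coja-Oghlan et al. [6] prove lower bounds against low-degree polynomials in group testing. For fan-in two, it was known that *some* preimage of an output can be found by solving 2-SAT [10], but this does not give a random preimage. Other separations between generating and learning appear in [5, 16, 18, 20].

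The hardness proof has three parts. We first hide a dense linear code in a bounded-degree network that tolerates both random errors and random leaks. We then show that any gates that *approximately* reveal a linear form, and nothing else, can run this network. Finally, a Ramsey argument shows that every large gate can count, count modulo a prime, or compute a large OR, and each of these abilities suffices.

## 2 Preliminaries

A *gate* is a Boolean function, and its *arity* is the number of variables on which it depends. It is *affine* if it is a parity of some of its variables or the negation of one. A *minor* of a gate is obtained by wiring each argument to a variable or a constant, with repetitions allowed.

**Definition 1** *Let $\mathcal G$ be a finite set of gates. A* $\mathcal G$-circuit *is a map $C:\{0,1\}^m\to\{0,1\}^n$ each of whose outputs is a minor of a gate in $\mathcal G$. The class $\mathcal G_n$ consists of the distributions of $C(x)$ for uniform $x$.*

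Following [16], $OR_n^k$ is the class generated by OR gates of fan-in at most $k$. An *$\epsilon$-good evaluator* for $D$ is a circuit that computes the probabilities of a distribution $E$ with $KL(D\|E)\le\epsilon$. An efficient learner finds one from independent draws, in time polynomial in $n$, $1/\epsilon$ and the inverse of its permitted failure probability. Logarithms are binary, $H$ is entropy, and $\mathcal H$ is the binary entropy function.

**Definition 2** *The set $\mathcal G$ is* hard *if for no constant $\gamma>0$ does an efficient learner find $n^{1-\gamma}$-good evaluators for $\mathcal G_n$, even when it is also given the target circuit.*

The next notion is the distributional inversion of Impagliazzo and Luby [14].

**Definition 3** *The set $\mathcal G$ is* efficiently invertible *if a randomized algorithm, given a $\mathcal G$-circuit $C$, a string $y$ and $\epsilon>0$, outputs a string $\hat x$ in time polynomial in $|C|$ and $1/\epsilon$, with the following guarantee. For uniform $x$ and $y=C(x)$, the pair $(y,\hat x)$ is within total variation distance $\epsilon$ of $(y,x)$.*

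**Lemma 1** *If $\mathcal G$ is efficiently invertible, then an $\epsilon$-good evaluator for a given $\mathcal G$-circuit can be constructed efficiently.*

**Proof:** Let $q_i=\Pr[y_i=1\mid y_1,\dots,y_{i-1}]$, and let $\xi$ be a small power of two. Invert the first $i-1$ gates $\xi^{-2}$ times with accuracy $\xi^2/2$, and average the resulting values of gate $i$. This estimates $q_i$ with mean square error at most $\xi^2$. Clip the estimate to $[\xi,1-\xi]$ and call it $\hat q_i$. Then $\mathbf E(q_i-\hat q_i)^2\le4\xi^2$.

Once the random coins are fixed, multiplying the estimated conditional probabilities defines an evaluator. By the chain rule, its expected divergence is at most
$$\sum_i\mathbf E\frac{(q_i-\hat q_i)^2}{\hat q_i(1-\hat q_i)\ln2}\le12n\xi .$$
Markov's inequality completes the proof. □(Lemma 1)

Our hardness results use the following standard assumption, for primes $p$.

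**Conjecture 2** *(NPA($p$)) There is a rational constant $0<\eta<1$ for which no polynomial-time algorithm recovers every $s\in\mathbb F_p^d$, with probability $2/3$, from examples $(a,\langle a,s\rangle+\nu)$. Here $a$ is uniform, and $\nu$ is uniform with probability $\eta$ and zero otherwise.*

Conjecture 15 of [16] implies NPA(2). We use the known reduction from search to decision ([4]; [19, Section 4]): if examples for a uniform $s$ can be distinguished efficiently from uniform pairs, with inverse-polynomial advantage for all large $d$, then every $s$ can be recovered efficiently.

## 3 Learning Fan-In Two Distributions

**Theorem 3** *The set of all gates of arity at most two is efficiently invertible. Consequently, an $\epsilon$-good evaluator for a given circuit of such gates can be constructed efficiently, and $OR_n^2$ is efficiently learnable with an evaluator.*

**Proof:** The consequences follow from Lemma 1 and from Theorem 2 of [16], which reconstructs a circuit for any distribution in $OR_n^2$ in polynomial time. We construct the inverter. We may assume that there are $m\le2n$ inputs.

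We first remove the affine gates. While some gate is affine and nonconstant, use its observed value to eliminate one variable from all gates. Fan-in does not increase. Conditioned on the values used so far, the remaining variables are uniform. At the end, every nonconstant gate is, up to negation, a *term*: a conjunction of literals on two distinct variables. It therefore suffices to invert circuits of terms.

Join two variables if some term contains both. For a set $K$ of variables, let $N[K]$ consist of $K$ and its neighbors. The main point is that two typical preimages differ only in small pieces.

**Lemma 4** *Let $x$ and $x'$ each be uniform, coupled in any way such that $C(x)=C(x')$. Let $D=\{v:x_v\ne x'_v\}$. The probability that some connected component $K$ of $D$ has $|N[K]|>r$ is at most $2m\cdot1.005^{-r}$.*

**Proof:** Suppose $v\in D$ and $\ell_v\wedge\ell_u$ is a term. The literal $\ell_v$ is false in one assignment, so the term is false in both. Hence $\ell_u$ is false in the assignment where $\ell_v$ is true.

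Fix a connected set $T\ni v$ and a value for $x_v$. If $T\subseteq D$, this rule prescribes both assignments on $T$. It also prescribes each variable of $N[T]\setminus T$ in a specified one of the two assignments. One assignment receives at least half of these further prescriptions. Since that assignment is uniform,
$$\Pr[T\subseteq D]\le2\cdot2^{-(|T|+|N[T]|)/2}.$$

Search $T$ breadth-first from $v$, with a fixed rule for ties. When $u\in T$ is processed, call a neighbor *new* if it is neither $v$ nor a neighbor of a vertex processed earlier. If $u$ has $n_u$ new neighbors, the bound becomes
$$\Pr[T\subseteq D]\le\sqrt2\prod_{u\in T}2^{-(1+n_u)/2}.\tag{1}$$

We now use a tree-counting argument in the spirit of [1]. Let $K_v$ be the component of $v\in D$. For each $S\subseteq N[K_v]$, choose a minimal connected set $T\subseteq D$ with $v\in T$ and $S\subseteq N[T]$. Every $u\in T\setminus\{v\}$ has a new neighbor in $T\cup S$. Indeed, if it has none in $T$, it is a leaf of the search tree. By minimality, some element of $S$ then lies outside $N[T\setminus\{u\}]$, and that element is new at $u$.

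Call a pair $(T,S)$ *admissible* if $T\ni v$ is connected, $S\subseteq N[T]$, and this property of new neighbors holds. With $z=0.005$ we obtain
$$\mathbf E\big[\mathbf 1_{v\in D}(1+z)^{|N[K_v]|}\big]\le\sqrt2\sum_{(T,S)\text{ admissible}}z^{|S|}\prod_{u\in T}2^{-(1+n_u)/2}.\tag{2}$$

Generate these pairs by running the search and deciding, for each new neighbor, whether it is in $T$ and whether it is in $S$. Put $\tau=0.04$ and $1+\sigma=(1+z)(1+\tau)=1.0452$. For every integer $a\ge0$,
$$2^{-(1+a)/2}\big((1+\sigma)^a-1\big)\le\frac\sigma2\,a\Big(\frac34\Big)^{a-1}\le\frac{27}{32}\sigma<\tau .$$
By backward induction on the search, the completions of a state with $q$ non-root vertices waiting have total weight at most $\tau^q$. The root therefore contributes at most $2^{-(1+a)/2}(1+\sigma)^a\le2^{-1/2}$, and deciding whether $v\in S$ contributes $1+z$. So (2) is at most $1+z<2$. Apply Markov's inequality and sum over $v$. □(Lemma 4)

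Let $\mathcal K$ consist of the empty set and all connected $K$ with $|N[K]|\le r$. The search describes such a set by its root and fewer than $r$ binary decisions. Thus $|\mathcal K|\le m2^r$, and $\mathcal K$ can be listed in time $2^r\mathrm{poly}(n)$.

On $\Omega=C^{-1}(y)$, define a Markov chain $P$ as follows. With probability $1/2$ it stays put. Otherwise it picks a uniform $K\in\mathcal K$ and flips the variables of $K$ if the result lies in $\Omega$. The matrix $P$ is symmetric, with eigenvalues in $[0,1]$. Call a pair in $\Omega^2$ *bad* if its disagreement set has a component outside $\mathcal K$, and let $b$ be the fraction of bad pairs.

**Lemma 5** *For $f:\Omega\to[0,M]$ and $t\ge1$, the variance of $P^tf$ under the uniform distribution is at most $M^2(b+m|\mathcal K|/t)$.*

**Proof:** We use the canonical paths of Jerrum and Sinclair [15]. For a pair $(x,x')$ that is not bad, flip the components of its disagreement set one at a time, in a fixed order. Any intermediate point $u$ agrees with $x$ or with $x'$ on the two variables of each term. So $u\in\Omega$, and likewise $u'=x\oplus x'\oplus u\in\Omega$. A step $(u,K)$ together with $u'$ determines $(x,x')$. Hence each step is used by at most $|\Omega|$ paths, and each path has at most $m$ steps.

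Write the variance of $g:\Omega\to[0,M]$ as half the average of $(g(x)-g(x'))^2$, and apply Cauchy-Schwarz along the paths. This gives
$$\mathrm{Var}\,g\le bM^2+2m|\mathcal K|\,\langle g,(I-P)g\rangle ,$$
where the inner product is an average over $\Omega$. Take $g=P^tf$ and use $\lambda^{2t}(1-\lambda)\le1/(2t)$ for $\lambda\in[0,1]$. □(Lemma 5)

Lemma 5 does not give mixing from an arbitrary start. As in other uses of weak Poincaré inequalities [13], we therefore anneal. Let $\Omega_i$ be the set of assignments consistent with the first $i$ outputs, and let $\mu_i$ be uniform on it. Let $P_i$ and $b_i$ be the chain and the bad fraction for the first $i$ terms. Set
$$\alpha=\frac{\epsilon}{4n},\qquad J=\lceil2/\alpha^3\rceil,\qquad\beta=\alpha/J .$$

Call $y$ *regular* if $\mu_i(\Omega_{i+1})\ge\alpha$ and $b_i\le\beta^2/2$ for all $i$. The first condition fails with total probability at most $n\alpha$. Lemma 4 bounds $\mathbf E\,b_i$, so some $r=O(\log(n/\epsilon))$ makes $y$ regular with probability at least $1-\epsilon/2$. For regular $y$, Lemma 5 supplies a polynomial $t$ such that $P_i^tf$ has standard deviation at most $M\beta$ whenever $0\le f\le M$.

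Suppose we hold a sample from $\mu_i$. Apply $P_i^t$ to it $J$ times in succession, and keep the first resulting point that lies in $\Omega_{i+1}$. The $J$ success indicators have means at least $\alpha$ and pairwise covariances at most $\beta$. By Chebyshev's inequality, all of them fail with probability at most $(1/J+\beta)/\alpha^2\le\alpha$.

The subprobability law of the kept point has density at most $J$ with respect to $\mu_{i+1}$. Apply $P_{i+1}^t$ to this point. Its density is then within $J\beta=\alpha$ of a constant in $L_1$, so the result is within $2\alpha$ of $\mu_{i+1}$ in total variation.

Start from the uniform distribution $\mu_0$ and perform all the stages. Their errors add, so the total error is at most $\epsilon/2+2n\alpha=\epsilon$. □(Theorem 3)

## 4 Hardness Results

This section proves the classification.

**Theorem 6** *Assume NPA($p$) for every prime $p$. There is a constant $k_0$ such that the following holds for every finite set $\mathcal G$ containing a gate of arity at least $k_0$.*

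1. *If all gates of $\mathcal G$ are affine, then $\mathcal G_n$ is efficiently and exactly learnable with an evaluator, and $\mathcal G$ is efficiently invertible.*
2. *Otherwise $\mathcal G$ is hard and is not efficiently invertible.*

*If the large gate is monotone, NPA(2) alone suffices.*

In the first case the output is uniform on an affine subspace, and linear algebra does everything, as in Theorem 8 of [16]. In the second case, by Lemma 1, it suffices to prove that $\mathcal G$ is hard. The hard circuits will have bounded fan-out as well as bounded fan-in. Throughout, $\mathbb F=\mathbb F_p$.

### 4.1 Reliable Linear Networks

We use the normal realizations of Forney [9]. A *network* is a loopless multigraph with additional dangling edges, called *terminals* and indexed by a set $I$. Each node $v$ has a subspace $L_v$ of the assignments of field elements to its edges. A *configuration* assigns values to all edges so that the values at each node $v$ lie in $L_v$. The *code* of the network is the set of restrictions of configurations to the terminals.

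For a set $\Phi$ of faulty nodes, let $W^+(\Phi)$ be the code obtained by dropping the constraints at $\Phi$. Let $W^-(\Phi)$ be the code obtained by forcing all edges at $\Phi$ to be zero. The first will model errors and the second will model leaks.

Call a random set $\Phi$ *$\delta$-sparse* if $\Pr[S\subseteq\Phi]\le\delta^{|S|}$ for every $S$. This is the local stochastic condition used in quantum fault tolerance [11]. Write $\mathbb F^B$ for the vectors supported on $B$.

**Lemma 7** *Given a subspace $W\subseteq\mathbb F^I$, one can construct in polynomial time a network of maximum degree three, and an efficiently computable map $\Phi\mapsto B(\Phi)\subseteq I$, with these properties.*

1. *The set $B=B(\Phi)$ contains every terminal attached to $\Phi$, and*
$$W^+(\Phi)\subseteq W+\mathbb F^{B},\qquad W^-(\Phi)\supseteq\{c\in W:c|_B=0\}.$$
2. *If $\Phi$ is $\delta$-sparse, then each terminal lies in $B(\Phi)$ with probability at most $c_0\delta$, where $c_0$ is an absolute constant.*
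3. *The graph and the map $B$ depend only on $|I|$.*

**Proof:** Any subspace of $\mathbb F^a$ has the form $\{Gs\}$ for an $a\times a$ matrix $G$. Use a chain of equality nodes to distribute each coordinate of $s$, and a chain of weighted additions to form each coordinate of $Gs$. This realizes the subspace with $2a^2$ nodes of degree at most three, on a graph depending only on $a$. Start with such a realization of $W$.

We improve it by alternating two dual transformations, following the ideas of Moore and Shannon [17] and Shor [21]. Both replace each node $v$ by copies $v^1,v^2,v^3$, and each internal edge $uv$ by three edges $u^iv^i$. The terminals of $v$ are attached to $v^1$. Call all these edges *outer*. In addition, each pair $v^i,v^j$ is joined by $\deg v$ edges, which carry a vector $t_{ij}$ indexed by the old edges at $v$.

* In *copying*, $v^i$ requires that its two vectors $t_{ij}$ equal one element of $L_v$, and that its outer edges carry the corresponding coordinates of this element.
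* In *sharing*, we use the convention $t_{ji}=-t_{ij}$. Let $o_i$ list the values on the outer edges of $v^i$, with zero for absent terminals. The node $v^i$ requires $o_i+\sum_{j\ne i}t_{ij}\in L_v$.

Each copy has degree at most nine. We replace it by a degree-three realization with at most $M=162$ nodes.

Given faults $\Phi$ in the new network, say that a copy is *hit* if its realization contains a faulty node. Let $\Phi_1$ and $\Phi_2$ be the old nodes with at least one and at least two copies hit, respectively. Let $U$ be the set of terminals attached to hit copies. We claim that

$$\begin{array}{lll}
\text{copying:}&W^+_{\rm new}(\Phi)\subseteq W^+_{\rm old}(\Phi_2)+\mathbb F^U,&W^-_{\rm new}(\Phi)\supseteq W^-_{\rm old}(\Phi_1);\\[3pt]
\text{sharing:}&W^+_{\rm new}(\Phi)\subseteq W^+_{\rm old}(\Phi_1),&W^-_{\rm new}(\Phi)\supseteq\{c\in W^-_{\rm old}(\Phi_2):c|_U=0\}.
\end{array}$$

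Note that if $u,v\notin\Phi_2$, then for some $i$ neither $u^i$ nor $v^i$ is hit.

For the first copying inclusion, the unhit copies of each $v\notin\Phi_2$ hold a common vector in $L_v$. By the observation just made, these vectors agree across edges. They also match the terminal values outside $U$. For the second, copy an old configuration three times.

For the first sharing inclusion, add the three copies of each edge. Summing the three constraints at $v\notin\Phi_1$ cancels the vectors $t_{ij}$.

For the second, take an old configuration that vanishes at $\Phi_2$ and on $U$. Put each nonzero internal value on a copy of its edge whose ends are both unhit, and put zero on the other copies. At $v\notin\Phi_2$, choose an unhit copy $v^h$ and set $t_{ih}=-o_i$ for $i\ne h$. Set all remaining vectors to zero. Every constraint holds, and every edge at a hit copy carries zero. This proves the claim.

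If $\Phi$ is $\delta$-sparse, then $\Phi_1$ is $3M\delta$-sparse and $\Phi_2$ is $(3M\delta)^2$-sparse. Each terminal lies in $U$ with probability at most $M\delta$. Let a *round* consist of copying followed by sharing, and put $\Lambda=(3M)^4$. For either sign, undoing a round changes the sparsity parameter from $\delta$ to at most $\Lambda\delta^2$. It places a given terminal in $U$ with probability at most $\Lambda\delta$.

Perform $\lceil\log n_1\rceil$ rounds, where $n_1$ is the initial number of nodes. Trace the faults back to the initial network, separately for the two signs. If any fault survives, put $B=I$. Otherwise let $B$ consist of the terminals attached to $\Phi$ and all the sets $U$ used in the inclusions. Properties 1 and 3 follow.

If $\Lambda\delta\le1/2$, the sparsity parameter at least halves in each round. Hence $\Pr[i\in B]\le(4\Lambda+3)\delta$. For larger $\delta$ this bound is trivial. □(Lemma 7)

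### 4.2 Hardness from Approximate Measurements

A *system* consists of independent variables and a list of readings. An *ordinary variable* has a uniform value in $\mathbb F$. A *source* is a variable of the form $(e,w,t)\in\mathbb F\times\{0,1\}^2$, with a fixed law $\mathcal S$. We call $e$ its value and $w,t$ its *tags*. One source, numbered 0, is distinguished. A *reading* names at most six variables and specifies a linear form in their values, with zero coefficients allowed. Each variable is named by at most three readings.

We call $\mathcal S$ *useful* if two conditions hold. First, for some value of $w$ of positive probability, the conditional law of $e$ is neither uniform nor a point mass. Second,
$$\iota:=H(t\mid w)-H(t\mid e,w)>0 .$$

**Definition 4** *The set $\mathcal G$* $\delta$-measures *$(\mathbb F,\mathcal S)$ if every system can be converted in polynomial time into a $\mathcal G$-circuit with the following description.*

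*Each variable receives an independent random* content*, which determines a value and, for a source, two tags. Each reading $\rho$ emits a block of bits $Y_\rho$. Given the contents, the blocks are independent, and the law of $Y_\rho$ depends only on the contents of the variables that $\rho$ names. The* transcript *is $(y,t)$, where $y$ lists all blocks and all tags $w$, and $t$ is the second tag of source 0. We require:*

*(a) There is a finite set of* good *contents. Each value of an ordinary variable, and each triple of a source, arises from a good content with at least $1-\delta$ times its prescribed probability.*

*(b) There are laws $V_\rho(c)$, for $c\in\mathbb F$, with disjoint supports. Whenever the contents named by $\rho$ are good and its form has value $c$, the law of $Y_\rho$ is pointwise at least $(1-\delta)V_\rho(c)$.*

*(c) The circuit's output is drawn from a law $\Gamma(\cdot\mid y,t)$. These laws are defined for all strings $(y,t)$ of the right length and have disjoint supports. They can be sampled, and their rational probabilities computed, in polynomial time.*

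We also require the local laws to come from a finite list of fixed computable gadgets. We can then sample them with exponentially small error, and we ignore this error below.

**Theorem 8** *Assume NPA($p$), and let $\mathcal S$ be useful. There is a $\delta>0$ such that every $\mathcal G$ that $\delta$-measures $(\mathbb F_p,\mathcal S)$ is hard.*

**Proof:** We build transcripts that are computationally indistinguishable from transcripts of higher entropy. This is false entropy in the sense of [12], and a good evaluator would detect it.

We begin by combining sources into groups. Let $\omega=e^{2\pi\sqrt{-1}/p}$ and $\theta_h(w)=\mathbf E[\omega^{he}\mid w]$. Let $\lambda$ be the probability that $w$ takes a value which determines $e$. For the other values of $w$, all $h\neq0$ satisfy $|\theta_h(w)|\le\varrho$ for some constant $\varrho<1$. Since $\mathcal S$ is useful, we can fix $h\ne0$ with
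$$\kappa_1:=\mathbf E|\theta_h(w)|^2>\lambda .$$

Let $\eta$ be the noise rate in NPA($p$), and fix $j_0$ with $(p-1)\varrho^{j_0}\le1-\eta$. A group of $j$ sources is *exposed* if its tags $w$ leave fewer than $j_0$ of its values undetermined. For an unexposed group, Fourier inversion shows that the sum of its values takes each element of $\mathbb F$ with conditional probability at least $\eta/p$. That sum is therefore distributed as $\nu+\nu'$, where $\nu$ is the noise of Conjecture 2 and $\nu'$ is independent with a known law.

Put $\kappa=\kappa_1^j$. For a dimension $d$ we use $m=\lceil64d\ln p/\kappa\rceil$ groups. A group is exposed with probability at most $j_0j^{j_0}\lambda^{j-j_0}$, which is $o(\kappa)$ as $j\to\infty$. Fix a constant $j$ for which the expected number of exposed groups is at most $\iota d/8$. From now on, *small* means tending to zero as $\delta\to0$ and $d\to\infty$.

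We next define the system. Let $A=(a_1,\dots,a_m)$ consist of uniform vectors in $\mathbb F^{2d+1}$, and fix $a_0\ne0$. The terminal set $I$ consists of terminal 0 and $m$ groups of $j$ terminals. For $c\in\mathbb F^I$, write $\bar c_i$ for its sum over group $i$. Apply Lemma 7 to
$$W=\{c:\ \text{for some }s,\ \ c_0=\langle a_0,s\rangle\text{ and }\bar c_i=\langle a_i,s\rangle\text{ for }1\le i\le m\}.$$
Give each node $v$ three ordinary variables, and map them linearly onto $L_v$ to obtain a uniform $x_v\in L_v$. Give each terminal $i$ a source $(e_i,w_i,t_i)$. An internal edge $f=uv$ has the reading $x_{u,f}-x_{v,f}$. A terminal $i$ at $v$ has the reading $x_{v,i}+e_i$. Each reading names all the variables of the nodes and source involved. Let $P_A$ be the law of the transcript.

By (a) and (b), we can generate $P_A$ as follows.

* Draw *ideal* values and tags with their prescribed laws. Independently, let each variable and each reading *fail* with probability $\delta$.
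* A variable that does not fail draws a good content conditioned on its ideal value and tags. A failed variable draws its content from the residual law.
* A reading is *spoiled* if it or one of its variables fails. An unspoiled reading emits a sample of $V_\rho(c)$, where $c$ is its ideal value.
* A spoiled reading uses its full conditional law if one of its variables failed, and the residual law from (b) otherwise.

Below, $x,e,w,t_0$ denote ideal quantities. Let $\Phi$ be the set of nodes incident to a spoiled reading. Membership of a node in $\Phi$ depends on at most 21 failure coins, and each coin affects at most six nodes. Any set $S$ of nodes thus contains at least $|S|/126$ nodes with disjoint sets of coins. So $\Phi$ is $\delta_1$-sparse, where $\delta_1=(21\delta)^{1/126}$.

Put $B=B(\Phi)$, and let $J$ be the set of groups that are exposed or meet $B$. By property 3 of Lemma 7, these sets are independent of $A$. Call the experiment *protected* if
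$$0\notin B,\qquad|J|\le d,\qquad a_0\notin\mathrm{span}\{a_i:i\in J\}.$$
Given $|J|\le d$, the last condition fails with probability at most $p^{-d-1}$. By Lemma 7 and Markov's inequality, the experiment is unprotected with probability at most $\iota/8$ plus a small quantity.

Define $Q_A$ by the same experiment with one change. When it is protected, replace the last bit of the transcript by a fresh sample from the law of $t$ given $w=w_0$. Both $P_A$ and $Q_A$ can be sampled efficiently given $A$.

**Lemma 9** *No efficient test distinguishes $(A,P_A)$ from $(A,Q_A)$ with inverse-polynomial advantage for all large $d$.*

**Proof:** Fix $A$, the failures and the tags $w$ in a protected experiment. To generate $y$, we need only the ideal readings, the variables of nodes in $\Phi$, and $e|_B$. Let $\mathrm{Sim}(e)$ denote the procedure that draws the ordinary variables and then generates $y$ from these data.

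If $c\in W$ vanishes on $B$, then $\mathrm{Sim}(e+c)$ and $\mathrm{Sim}(e)$ have the same law. Indeed, Lemma 7 gives a configuration with terminal values $c$ that vanishes at $\Phi$. Subtract it from $x$ by translating the variables of nodes outside $\Phi$. This preserves their uniform law and cancels the change in every reading.

Now suppose we receive $m$ pairs $(\alpha_i,\beta_i)\in\mathbb F^d\times\mathbb F$. They are either uniform, or noisy examples for a uniform secret $s'$. Draw the failures, the tags $w$, and the rows $a_i$ for $i\in J$. If the experiment is unprotected, complete it honestly.

Otherwise, choose linearly independent vectors $u_0,\dots,u_d$, orthogonal to all $a_i$ with $i\in J$, such that $\langle a_0,u_0\rangle=1$ and $\langle a_0,u_l\rangle=0$ for $l\ge1$. For $i\notin J$, choose $a_i$ uniformly subject to
$$(\langle a_i,u_1\rangle,\dots,\langle a_i,u_d\rangle)=\alpha_i .$$
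These rows are uniform. Draw $(e_0,t_0)$ given $w_0$, draw a uniform $r\in\mathbb F$, and define $e^*$ as follows.

* Put $e_0^*=e_0+r$.
* On groups in $J$, draw the values honestly given their tags.
* On a group $i\notin J$, draw $e^*$ uniformly subject to $\bar e_i^*=\beta_i+\nu_i'+r\langle a_i,u_0\rangle$, where $\nu'_i$ is the additional noise for that group.

Let $y=\mathrm{Sim}(e^*)$.

If the pairs are noisy examples, then $e^*=e+c$, where $e$ has its correct conditional law and $c\in W$ corresponds to $s=ru_0+\sum_ls'_lu_l$. This $c$ vanishes on the groups in $J$, and hence on $B$. Appending $t_0$ to $y$ therefore gives $P_A$, and appending a fresh tag gives $Q_A$.

If the pairs are uniform, the group sums are independent of $r$. Then $e^*$ is independent of $(e_0,t_0)$ given $A$, the failures and $w$. The two ways of appending a tag now give the same law. A test separating $P_A$ from $Q_A$ would thus separate noisy examples from uniform pairs, contradicting NPA($p$). □(Lemma 9)

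**Lemma 10** *If $\delta$ is small enough, then $\mathbf E_A[H(Q_A)-H(P_A)]\ge\iota/2$ for all large $d$.*

**Proof:** We first show that $(A,y)$ nearly determines $(e_0,w_0)$. Given $(A,y)$, draw a second, conditionally independent copy of all hidden quantities, and mark it with primes. Each copy has the original marginal law. Summing over the ways to split a set between $\Phi$ and $\Phi'$ shows that $\Phi\cup\Phi'$ is $2\sqrt{\delta_1}$-sparse. Let $B^*=B(\Phi\cup\Phi')$.

A reading at a node outside $\Phi\cup\Phi'$ is unspoiled in both copies. The supports in (b) are disjoint, so it has the same ideal value in both. The vectors $x'_v-x_v$ at these nodes therefore show that
$$e-e'\in W^+(\Phi\cup\Phi')\subseteq W+\mathbb F^{B^*}.$$
Also $w_i=w'_i$ for $i\notin B^*$, since these tags appear in $y$. Hence there is an $s$ with $\bar e'_i=\bar e_i-\langle a_i,s\rangle$ for every group that misses $B^*$. If $0\notin B^*$, we also have $e_0-e_0'=\langle a_0,s\rangle$.

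Let $\Theta_i$ be the product of $\theta_h(w)$ over group $i$, and define
$$X(u)=\sum_{i=1}^m\mathrm{Re}\Big(\overline{\Theta_i}\;\omega^{h(\bar e_i-\langle a_i,u\rangle)}\Big).$$
Define $X'$ in the same way from the second copy. The summands of $X'(0)$ are independent with mean $\kappa$, so $X'(0)\ge3\kappa m/4$ except with small probability.

For fixed $u\ne0$, the summands of $X(u)$ are independent and bounded by one, with mean zero and variance at most $\kappa$. Thus $\mathbf E\,e^{X(u)/4}\le e^{\kappa m/16}$, and
$$\Pr[X(u)\ge\kappa m/2]\le e^{-\kappa m/16}\le p^{-4d}.$$
By a union bound, except with small probability no $u\ne0$ reaches $\kappa m/2$.

Finally, except with small probability, $0\notin B^*$ and at most $d$ groups meet $B^*$. When all these events hold,
$$X(s)\ge X'(0)-2d\ge\kappa m/2 .$$
So $s=0$ and $(e_0,w_0)=(e'_0,w'_0)$. By Fano's inequality, $H(e_0,w_0\mid A,y)$ is small.

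Under $P_A$, the last bit equals $t_0$ with probability at least $1-\delta$. Its entropy given $(A,y)$ is therefore at most
$$\mathcal H(\delta)+H(t_0\mid e_0,w_0)+H(e_0,w_0\mid A,y).$$
Under $Q_A$, condition further on $w$ and the failures. This shows that the entropy of the last bit given $(A,y)$ is at least $H(t_0\mid w_0)-\Pr[\text{unprotected}]$. The law of $(A,y)$ is the same in both cases. The gap is thus at least $7\iota/8$ minus a small quantity. □(Lemma 10)

Suppose now that an efficient learner achieves divergence $n^{1-\gamma}$. Pad the circuit for $A$ with constant gates until it has $n_0$ outputs, where $n_0\ge d$ is a fixed polynomial in $d$. Take $\ell=n_0^{\lceil1/\gamma\rceil}$ independent copies. Then $n=\ell n_0$ and $n^{1-\gamma}=o(\ell)$.

Run the learner on this circuit. Clip the values of its evaluator to $[0,1]$ and average it with the uniform distribution, obtaining $E$. This adds at most one to the divergence.

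Given transcripts $\tau_1,\dots,\tau_\ell$, draw $o_i$ from $\Gamma(\cdot\mid\tau_i)$ and compute
$$\psi=\sum_i\log\Gamma(o_i\mid\tau_i)-\log E(o_1,\dots,o_\ell).$$
This statistic is polynomially bounded. Suppose the transcripts are independent with law $R$, and $E$ is a distribution. Writing $\Gamma R$ for the law of one output, the disjoint supports in (c) give
$$\mathbf E\,\psi=\ell H(R)+KL\big((\Gamma R)^{\ell}\,\|\,E\big).$$
The last term is nonnegative for $R=Q_A$. For $R=P_A$ it is at most $n^{1-\gamma}+1$ when the learner succeeds. Choose an inverse-polynomial failure probability so small that failures change the comparison by at most one. By Lemma 10, the expectations of $\psi$ for $Q_A$ and $P_A$ then differ by at least
$$\ell\iota/2-n^{1-\gamma}-2\ge1 .$$

Place a challenge transcript in a uniformly random position. Fill the earlier positions from $Q_A$ and the later ones from $P_A$. The expectation of $\psi$ changes by at least $1/\ell$ according to the law of the challenge. This contradicts Lemma 9. □(Theorem 8)

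### 4.3 Hardness for Counting Gates and OR Gates

We verify condition (b) through the following observation. Suppose that a reading has $u$ tuples of good contents. Suppose also that for each tuple, the law of the block is within total variation distance $\delta/u$ of a law $V(c)$, where the $V(c)$ have disjoint supports. The pointwise minimum of $V(c)$ and the laws belonging to $c$ has mass at least $1-\delta$. Normalizing it gives (b).

Say that $\mathcal G$ *counts to $R$* if some tuple of its minors computes an injective function of $x_1+\dots+x_R$. It *counts to $R$ modulo $p$* if some tuple computes an injective function of this sum modulo $p$. By repeating variables, such a tuple also handles nonnegative integer weights of total at most $R$.

**Lemma 11** *Let $\mathcal G$ contain a non-affine gate. Under NPA(2), there is a constant $R$ such that $\mathcal G$ is hard if it counts to $R$. Under NPA($p$), there is a constant $R_p$ such that $\mathcal G$ is hard if it counts to $R_p$ modulo $p$. These constants do not depend on $\mathcal G$.*

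**Proof:** Write the non-affine gate as a multilinear polynomial over $\mathbb F_2$, and choose a minimal monomial of degree at least two. Set all variables outside it to zero, and all but two of its variables to one. The resulting minor is a conjunction of two literals, up to negation.

The content of a source is a pair of fair bits $(e,z)$. Its tag $w$ is this minor applied to $(e,z)$. Its tag $t$ is $e$, which is also a minor up to negation. When the conjunction is false, $e$ takes its two values with probabilities $1/3$ and $2/3$. So the source is useful over every prime field. Only finitely many source laws arise, and we take a $\delta$ for which Theorem 8 applies to all of them.

For exact counting, work over $\mathbb F_2$. An ordinary variable is one fair bit. A reading emits the count $S+2Z$. Here $S\le6$ is the integer sum of the values with coefficient one, and $Z$ is a sum of $L$ private fair bits. As $L\to\infty$, the distance between $S+2Z$ and $(S\bmod2)+2Z$ tends to zero. This gives (b), with $R=6+2L$.

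For counting modulo $p$, an ordinary variable consists of $L$ fair bits, and its value is their sum modulo $p$. Condition (a) holds for large $L$. A reading emits an injective function of its linear form, so (b) holds with $R_p=6pL$.

In both cases $\Gamma$ is the identity, apart from a possible negation of the last bit. □(Lemma 11)

An OR gate cannot count. However, a pool of OR gates can count rare events.

**Lemma 12** *Under NPA(2), there is a constant $k$ such that $\mathcal G$ is hard whenever the OR of $k$ variables, or its negation, is a minor of a gate in $\mathcal G$.*

**Proof:** Work over $\mathbb F_2$. Let $N$ be Poisson with mean one, and let $\mathcal S$ be the law of $(N\bmod2,\ 0,\ \mathbf 1_{N>0})$. This law is useful. Take $\delta$ from Theorem 8.

We first allow *rare bits*, which equal one with probability $2^{-b}$ for a positive integer $b$. We call an OR of rare bits a *test*. Let $\mu,\mu',K$ be powers of two, chosen sufficiently large in that order.

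* Each reading has a *pool* of $K$ tests, whose outcomes form its block.
* Each variable has rare bits indexed by $[K]^3$. Their probability is $1/K^3$ for a source and $\mu/K^3$ otherwise. If the variable has coefficient one in its $l$th reading, then bit $(k_1,k_2,k_3)$ enters test $k_l$ of that pool.
* Each reading has private rare bits indexed by $[K]^2$, each of probability $\mu'/K^2$. Bit $(k_1,k_2)$ enters tests $k_1$ and $k_2$ of its pool.
* The tag $t$ is the test on all bits of source 0.

View a rare bit of probability $\pi$ as the indicator that a Poisson number of particles, with mean $-\ln(1-\pi)$, is positive. The content of a variable is its total number of particles, and its value is the parity of that number. As $K\to\infty$, contents tend to Poisson laws with mean $1$ or $\mu$. The parity of a Poisson variable with mean $\mu$ has bias $e^{-2\mu}$. So we can fix $\mu$, and a finite range of good contents, such that (a) holds for all large $K$.

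Given the contents, all coordinates of all particles are independent and uniform. Different pools use different coordinates, so the blocks are independent. The positive tests of a pool are the cells occupied by $S+2Z$ independent uniform balls. Here $S$ is the sum of the contents with coefficient one, and $Z$ is Poisson with mean tending to $\mu'$.

For good contents, $S$ is bounded. Taking $\mu'$ large makes $S+2Z$ arbitrarily close in law to $(S\bmod2)+2Z$. Taking $K$ large then makes collisions among the balls arbitrarily unlikely. The block is thus close to a uniform subset of $[K]$ of size $c+2Z$, where $c=S\bmod2$ and we condition on this size being at most $K$. These laws have disjoint supports for $c=0$ and $c=1$, which gives (b).

It remains to use fair bits only. Represent a rare bit of probability $2^{-b}$ as the AND of its own string of $b$ fair bits. Replace each test by all the OR gates obtained by choosing one fair bit from each of its strings. The fan-in is at most $k=K^3$, and the number of gates per test is constant.

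If a test is positive, all its gates output one. If it is negative, at least one outputs zero, and together they reveal exactly the strings of its rare bits. This describes $\Gamma$ for any vector of test outcomes. For each rare bit that occurs in a negative test, draw its string uniformly among those that are not all ones. Evaluate the gates of the negative tests on these strings, and set the other gates to one. The output determines the test outcomes, and its probability is the product of the factors $(2^b-1)^{-1}$ over the strings drawn. So (c) holds. Negating the outputs changes nothing. □(Lemma 12)

### 4.4 Hardness for Every Large Gate

**Proof of Theorem 6:** Take $k$, $R$ and $R_p$ from Lemmas 11 and 12, and put
$$q=k+3R+R\max_{p\le R}R_p .$$

Let $g\in\mathcal G$ have arity at least $k_0$. By a theorem of Simon [22], there is an input at which $\Omega(\log k_0)$ coordinates are *sensitive*, meaning that flipping any one of them changes $g$. At least half of these coordinates have the same value at that input. We may assume that this value is zero, because negating all arguments of all gates leaves $\mathcal G_n$ unchanged.

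Fix the other coordinates as in that input. The resulting function takes one value at the zero vector and the opposite value at every unit vector. For $u=2,\dots,q$ in turn, color the $u$-element sets of its variables by the function's value on their indicator vectors, and apply Ramsey's theorem. If $k_0$ is large enough, we obtain $q$ variables on which the function, with the rest set to zero, depends only on the number of ones. Write $f(u)$ for its value on $u$ ones. Then $f(0)\ne f(1)$.

If $g$ is monotone, this minor is an OR or its negation, and Lemma 12 applies. For this case we can take $q=k$, so only NPA(2) is needed.

In general, suppose first that for all $0\le u<u'\le R$ there is an offset $0\le c\le q-R$ with $f(c+u)\ne f(c+u')$. Then the minors $f(c+x_1+\dots+x_R)$ together count to $R$, and Lemma 11 applies.

Otherwise, some such pair satisfies $f(c+u)=f(c+u')$ for all these offsets. On the interval $[R,q-R]$, the function $f$ then agrees with a periodic function on the integers, whose least period $P$ is at most $R$.

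If $P=1$, let $c<R$ be largest with $f(c)\ne f(R)$. Such a $c$ exists because $f(0)\ne f(1)$. The minor $f(c+x_1+\dots+x_k)$ is an OR or its negation, and Lemma 12 applies.

If $P>1$, choose a prime $p$ dividing $P$, and consider the minors
$$f\Big(R+c+\frac Pp\,(x_1+\dots+x_{R_p})\Big),\qquad0\le c<P .$$
All their arguments lie in $[R,q-R]$. Their joint value depends only on $x_1+\dots+x_{R_p}$ modulo $p$. Distinct residues give distinct values, because $P$ is the least period. So $\mathcal G$ counts to $R_p$ modulo $p$, and Lemma 11 applies. □(Theorem 6)

## 5 The Remaining Gates

Theorem 6 leaves undecided only sets of gates of arity less than $k_0$, of which there are finitely many. Our $k_0$ is very large, and it depends on the noise rates in Conjecture 2. We have not classified this finite remainder.

Both behaviors occur within it. When the circuit is given, Theorem 3 handles every set of gates of arity two. At arity three, three-input parity together with any non-affine gate is hard under NPA(2), as the constructions of [2, 3] would suggest. To see this, use the sources of Lemma 11, and let a reading $z_1+\dots+z_6$ emit
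$$z_1+r_1,\quad r_1+z_2+r_2,\quad\dots,\quad r_5+z_6 ,$$
where the $r_i$ are private fair bits. This block is uniform subject to its sum, so Theorem 8 applies. Three is therefore the least arity at which a set of gates can be hard.

For the OR-gate distributions of [16], the answer depends on the fan-in. They are exactly learnable with a generator at every constant fan-in. They are learnable with an evaluator at fan-in two, and under NPA(2) they are not even weakly learnable with one at some larger constant. We do not know where the change occurs. In particular, it remains open whether $OR_n^3$, the class for which [16] proved $\#P$-hardness, is efficiently learnable with an evaluator.
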